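\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{cond}{Condition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{lemma}[proposition]{Lemma}

\newcommand{\IR}{\mathbb{R}}
\newcommand{\IZ}{\mathbb{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{Two-Sided Maximal Inequalities for Reversible Markov Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Upper and lower bounds are given for the maximum of $Y_t=\int_0^t f(\xi_s)\,ds$, where $\xi$ is a stationary reversible Markov process and $f$ is integrable. They involve a single function $\theta$, obtained by minimizing a Rayleigh quotient of the Dirichlet form over test functions with values in $[0,1]$. If $B(\epsilon)$ is the size of buffer needed to keep the overflow rate of $Y$ at most $\epsilon$, it is shown that $\frac{p}{4e}\|1/\theta\|_p\le\|B\|_p\le p\|1/\theta\|_p$ for every $p\ge1$. No mixing, variance or large deviations assumption is needed. The bounds carry over to the moments of the maximum, the upper one after an arbitrarily small increase of $f$, and the lower one if $f$ is bounded below. This gives a necessary and sufficient condition for the workload of a fluid queue with ergodic reversible Markov input to have a finite moment of a given order, valid at all stable service rates with at most one exception. The proof rests on an identity for the conditional probability that the buffer is at least half full.
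\end{abstract}

\noindent{\bf Keywords:} maximal inequality; reversible Markov process; Dirichlet form; fluid queue.\\
{\bf AMS MSC:} 60J55; 60K25; 60E15; 60F10.

\section{Introduction}

Throughout, $\xi=(\xi_t:t\in\IR)$ is a jointly measurable, stationary Markov process on a general state space, with marginal distribution $\pi$. Write $\av{g}=\int g\,d\pi$ and $\av{g,h}=\av{gh}$. The semigroup defined by $P_th(\xi_0)=E[h(\xi_t)|\xi_0]$ is assumed to be strongly continuous on $L^2(\pi)$. The process is reversible if $(\xi_{-t})$ has the same distribution as $(\xi_t)$. In that case the operators $P_t$ are self-adjoint, and the Dirichlet form is
\begin{equation}\label{eq.form}
\cE(h)=\lim_{t\downarrow0}\frac{\av{h,h-P_th}}{t}=\lim_{t\downarrow0}\frac{E[(h(\xi_t)-h(\xi_0))^2]}{2t}\in[0,\infty].
\end{equation}
By the spectral theorem the limit is also the supremum over $t>0$, so $\cE$ is lower semicontinuous on $L^2(\pi)$.

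\begin{cond}\label{cond.rev}
The process $\xi$ is reversible, $f\in L^1(\pi)$, and $Y_t=\int_0^tf(\xi_s)\,ds$.
\end{cond}

Let $Y^*=\sup\{Y_t:t\ge0\}$. For a semimartingale with downward drift at least $\mu$ and rate of quadratic variation at most $\sigma^2$, Hajek \cite{Hajek} proved the tight bound $1/(1+a\mu/\sigma^2)$ on the probability of reaching level $a$, and showed that the mean of the maximum can be infinite. So drift and variance do not decide which moments of the maximum exist. For random walks that question was settled by Kiefer and Wolfowitz \cite{KW}. The aim here is to find what decides it, and what governs the whole tail of $Y^*$, under Condition \ref{cond.rev}. The condition allows heavy tails and long range dependence.

The answer is expressed by the function
\begin{equation}\label{eq.profile}
\theta_f(v)=\inf\left\{\frac{\cE(h)}{\av{f,h^2}}:\ 0\le h\le1,\ \av{f,h^2}\ge v\right\},\qquad v>0,
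\end{equation}
which will be called the \emph{profile}. It is nondecreasing, and equals $+\infty$ for $v>\av{f^+}$. One can think of $h^2\pi$ as a part of the stationary distribution. It carries the net inflow $\av{f,h^2}$, and $\cE(h)$ is the large deviations cost per unit time of maintaining it. Thus $\theta_f(v)$ is the least cost per unit of fluid, among parts large enough to carry flow $v$.

The bounds are simplest for a finite buffer. For $x\ge0$, let $U$ be the stationary content of a buffer of size $x$ with net input $Y$ (see Section \ref{sec.proofs}). The overflow rate, and the buffer size needed to bring it down to $\epsilon>0$, are
$$
\Lambda_f(x)=E[f^+(\xi_0);\,U_0=x],\qquad B_f(\epsilon)=\inf\{x\ge0:\Lambda_f(x)\le\epsilon\}.
$$
The subscript $f$ is dropped when it is not varied. For a function on $(0,\infty)$, $\|\cdot\|_p$ refers to Lebesgue measure. Since $\Lambda$ is nonincreasing, $\|B\|_p^p=\int_0^\infty px^{p-1}\Lambda(x)\,dx$. The symbol $\asymp$ means that a ratio is eventually bounded away from $0$ and $\infty$. The main result is the following.

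\begin{proposition}\label{prop.main}
Suppose Condition \ref{cond.rev} holds.\\
(a) For every $\epsilon>0$,
\begin{equation}\label{eq.pointwise}
\sup_{v>2\epsilon}\frac{\ln(v/2\epsilon)}{2\theta(v)}\ \le\ B(\epsilon)\ \le\ \int_\epsilon^\infty\frac{dv}{v\,\theta(v)}.
\end{equation}
(b) For every $p\ge1$,
\begin{equation}\label{eq.norms}
\frac{p}{4e}\,\|1/\theta\|_p\ \le\ \|B\|_p\ \le\ p\,\|1/\theta\|_p .
\end{equation}
For $0<p<1$, $\|B\|_p$ is finite if and only if $\|1/\theta\|_p$ is finite.\\
(c) Let $\alpha>0$ and $0<\beta<1$. As $x\to\infty$ and $v\to0$,
\begin{align*}
&-x^{-1}\ln\Lambda(x)\to\theta(0+),\\
&\Lambda(x)\asymp x^{-\alpha}\ \text{ if and only if }\ \theta(v)\asymp v^{1/\alpha},\\
&-\ln\Lambda(x)\asymp x^{\beta}\ \text{ if and only if }\ \theta(v)\asymp(\ln(1/v))^{1-1/\beta}.
\end{align*}
\end{proposition}

The next proposition transfers these bounds to the maximum and to time averages.

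\begin{proposition}\label{prop.max}
Suppose Condition \ref{cond.rev} holds, $a,t,c,\delta>0$, and $p\ge1$.\\
(a) $P\{Y^*>a\}\le\Lambda_{f+\delta}(a)/\delta$, and $\|Y^*\|_p\le p\,\delta^{-1/p}\|1/\theta_{f+\delta}\|_p$.\\
(b) If $f\ge-c$, then $\|Y^*\|_p\ge\frac{p}{4e}\,c^{-1/p}\|1/\theta_f\|_p$. If also $Y^*<\infty$ a.s., then $P\{Y^*>a\}\ge\Lambda_f(a)/c$.\\
(c) If $|f|\le c$, then $\Lambda_f(2ct)/c\le P\{Y_t>0\}\le\Lambda_{f+2\delta}(\delta t)/\delta$.
\end{proposition}

Consider a fluid queue with arrival rate $r(\xi_t)$ and constant service rate $c$. By reversibility its stationary workload $W_c$ is distributed as $Y^*$ for $f=r-c$. The following is the counterpart of the Kiefer--Wolfowitz theorem.

\begin{corollary}\label{cor.KW}
Suppose $\xi$ is reversible and ergodic, $r\ge0$ is integrable, $c>\av{r}$, and $p>0$. If $E[W_c^p]<\infty$, then
\begin{equation}\label{eq.test}
\int_0^\infty\theta_{r-c}(v)^{-p}\,dv<\infty .
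\end{equation}
Conversely, \eqref{eq.test} implies $E[W_{c'}^p]<\infty$ for all $c'>c$. Hence, for given $p$, the two conditions are equivalent for all $c>\av{r}$ with at most one exception. If $r$ is bounded, the same is true with $E[W_c^p]$ replaced by
$\int_0^\infty t^{p-1}P\{\frac1t\int_0^tr(\xi_s)\,ds>c\}\,dt$.
\end{corollary}

If only the variance is known, the method gives a tight bound of the same form as Hajek's.

\begin{proposition}\label{prop.var}
Suppose Condition \ref{cond.rev} holds, $f\in L^2(\pi)$ is nonzero with mean zero, and $\sigma^2=\lim_{t\to\infty}E[Y_t^2]/t$ is finite. Let $\gamma=\av{|f|}/\sigma^2$. Then for $a>0$,
\begin{equation}\label{eq.var}
\frac{\Lambda(a)}{\Lambda(0)}\le\frac1{1+\gamma a},
\end{equation}
with equality if $\xi$ has two states. Moreover, $P\{\sup_{t\ge0}(Y_t-\mu t)>a\}\le\sigma^2/(2\mu a)$ for $\mu>0$.
\end{proposition}

Section \ref{sec.examples} works out examples, including the case of equality in \eqref{eq.var}. The results above are proved in Section \ref{sec.proofs}, and Section \ref{sec.discrete} treats Markov chains in discrete time. The role of the hypotheses is discussed in Section \ref{sec.discussion}, and earlier work in Section \ref{sec.related}.

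\section{Examples}\label{sec.examples}

Any test function gives an upper bound on the profile. For lower bounds the following is useful. If $\av{g}=-\mu<0$, $h$ is bounded and $m$ is a constant, then
\begin{equation}\label{eq.center}
\av{g,h^2}=-\mu m^2+2m\av{g,h-m}+\av{g,(h-m)^2}\le\Big(1+\frac{\av{|g|}}{\mu}\Big)\av{|g|,(h-m)^2}.
\end{equation}
Indeed, the first two terms add up to at most $\av{g,h-m}^2/\mu$, and the Cauchy--Schwarz inequality applies. In this section $C$ denotes a constant that may change from line to line.

\paragraph{Example 1: Equality in Proposition \ref{prop.var}.}
Suppose $\xi$ has two states and $\av{f}=0$. Then $Y$ alternately rises and falls by independent exponential amounts with a common mean $m$. If $\kappa$ is the number of rises per unit time, then $\Lambda(0)=\kappa m$ and $\sigma^2=2\kappa m^2$, so $\gamma=1/m$. Take a buffer of size $a$. Suppose that at the start of a rise the content has density $1/(m+a)$ on $(0,a)$ and an atom $m/(m+a)$ at $0$. At the end of the rise it has the same density and the atom is at $a$. By symmetry the next fall restores the first distribution, which is therefore the invariant one. The mean overflow per rise is $m\cdot m/(m+a)$, so $\Lambda(a)=\kappa m/(1+a/m)$.

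\paragraph{Example 2: Processes with a spectral gap.}
Suppose $\av{(h-\av{h})^2}\le C\cE(h)$ for all $h$, $f\ge-c$, and $\av{f}<0$. For $b\ge c$ and $0\le h\le1$, \eqref{eq.center} with $g=f\wedge b$ gives
$$
\av{f,h^2}\le\av{(f-b)^+}+Cb\,\cE(h).
$$
So $1/\theta(v)\le2Cb$ once $v\ge2\av{(f-b)^+}$, and $\|1/\theta\|_p<\infty$ if $f^+\in L^{p+1}(\pi)$. Applying this to $f+\delta$ for small $\delta$ shows that $f^+\in L^{p+1}(\pi)$ implies $E[(Y^*)^p]<\infty$. If the generator is bounded, so that $\cE(h)\le C\av{h^2}$, the choice $h=1_{\{f>b\}}$ gives $1/\theta(v)\ge b/C$ for $v\le\av{f1_{\{f>b\}}}$, and the converse follows. Thus \eqref{eq.test} reduces here to the classical moment condition.

\paragraph{Example 3: Slowly mixing diffusions with measurable coefficients.}
Let $\xi$ be the stationary diffusion on $\IR^d$ with $\cE(h)=\int\nabla h\cdot A\nabla h\,d\pi$. Here $A$ is measurable, symmetric, bounded and uniformly elliptic, and the density of $\pi$ lies between two positive multiples of $(1+|z|)^{-d-\alpha}$. Let $0\le q<\alpha$. Suppose $f$ is bounded below, $\av{f}<0$, $f(z)\le C(1+|z|)^q$, and $f(z)\ge|z|^q/C$ for all large $z$ in some open cone. Then
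\begin{equation}\label{eq.diffusion}
P\{Y^*>a\}\asymp a^{-(\alpha-q)/(2+q)} .
\end{equation}

To see this, first let $h$ be a smooth bump of width proportional to $R$, placed in the cone at distance $R$. Then $\av{f,h^2}\ge R^{q-\alpha}/C$ and $\cE(h)\le CR^{-2-\alpha}$.

For the other direction, take any $h$ with $0\le h\le1$ and $\cE(h)<\infty$, and let $m_j$ be its Lebesgue average over the ball $\{|z|\le2^j\}$. By the Euclidean Poincar\'e inequality, the average of $(h-m_j)^2$ over that ball is at most $C2^{j(2+\alpha)}\cE(h)$. The same bound then holds for $(m_j-m_{j-1})^2$, and hence for the average of $(h-m_0)^2$. Summing over dyadic annuli gives $\int_{|z|\le R}(h-m_0)^2d\pi\le CR^2\cE(h)$. Now \eqref{eq.center} with $g=f1_{\{|z|\le R\}}$ gives, for large $R$,
$$
\av{f,h^2}\le CR^{q-\alpha}+CR^{q+2}\cE(h).
$$
Together the two estimates show $\theta(v)\asymp v^{(2+q)/(\alpha-q)}$. The same holds for $f+\delta$ if $\delta$ is small, so Propositions \ref{prop.main}(c) and \ref{prop.max} yield \eqref{eq.diffusion}.

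\paragraph{Example 4: The gap in \eqref{eq.pointwise}.}
Using the lower bound of \eqref{eq.pointwise} at $\epsilon/2e$ to estimate $1/\theta$ gives, for $\epsilon<\av{f^+}$,
$$
B(\epsilon)\le\int_\epsilon^\infty\frac{dv}{v\,\theta(v)}\le2B(\epsilon/2e)\,\ln\ln\frac{e\av{f^+}}{\epsilon}.
$$
The iterated logarithm disappears in the norms \eqref{eq.norms}, but it cannot be avoided at an individual $\epsilon$. On $\{0,\dots,n\}$ let $\pi_j=\pi_04^{-j}$, $f(0)=-8^n$, and $f(j)=1/(n+1-j)$ for $j\ge1$. Chain 1 jumps from $j\ge1$ to $0$ at rate $1$, and from $0$ to $j$ at rate $4^{-j}$. Chain 2 steps down by one at rate $1$, and up by one at rate $1/4$. With $a_j=2^{-j}(h(j)-h(0))$, the Dirichlet forms are
$$
\cE_1(h)=\pi_0\sum_{j=1}^na_j^2,\qquad\cE_2(h)=\pi_0\sum_{j=1}^n(a_j-a_{j-1}/2)^2 .
$$
So the ratio of the second profile to the first lies in $[\frac14,\frac94]$.

For chain 1, a visit to $0$ empties the buffer if it lasts at least $x8^{-n}$. Hence for $x\ge3$,
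$$
\Lambda_1(x)\le\sum_{j=1}^n\pi_jf(j)e^{-x/f(j)}+x8^{-n}\le4^{-n}(2e^{-x}+x2^{-n}).
$$
For chain 2, excursions from $0$ that reach $n$ occur at rate $\frac{\pi_0}{4}\cdot\frac{3}{4^n-1}\ge\frac124^{-n}$. Such an excursion visits every positive state, and the mean holding times are at least $\frac45$. So it raises $Y$ by at least $\frac45\ln n$ on average, and $\Lambda_2(x)\ge\frac124^{-n}(\frac45\ln n-x)$. Let $\epsilon$ be any fixed multiple of $4^{-n}$. As $n\to\infty$, $B_1(\epsilon)$ stays bounded, whereas $B_2(\epsilon)\ge\frac45\ln\ln(1/\epsilon)-O(1)$.

\section{The half-full buffer and proofs of the propositions}\label{sec.proofs}

Assume Condition \ref{cond.rev}, write $f_t=f(\xi_t)$, and fix $x>0$. Two-sided reflection on $[0,x]$ (see \cite{Harrison}) defines the content of a buffer started at any time from any level. The content is a nondecreasing, 1-Lipschitz function of the starting level. As in \cite{Loynes}, start the buffer empty at time $s$ and let $s\downarrow-\infty$. The content increases to a process $U$, jointly stationary with $\xi$, such that $U_t$ is determined by $(\xi_s:s\le t)$. Its paths are absolutely continuous, and
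\begin{equation}\label{eq.U}
\dot U_t=f_t+\ell_t-\lambda_t,\qquad\ell_t=f_t^-1_{\{U_t=0\}},\quad\lambda_t=f_t^+1_{\{U_t=x\}}.
\end{equation}
Thus $\Lambda(x)=E[\lambda_0]$. These formulas also hold for $x=0$, with $U\equiv0$ and $\Lambda(0)=\av{f^+}$.

Let $V$ be obtained by the same construction with the direction of time reversed. Then $V_t$ is determined by $(\xi_s:s\ge t)$, and
$$
\dot V_t=-f_t-\hat\ell_t+\hat\lambda_t,\qquad\hat\ell_t=f_t^-1_{\{V_t=0\}},\quad\hat\lambda_t=f_t^+1_{\{V_t=x\}}.
$$
By the Markov property and reversibility, $U_0$ and $V_0$ are conditionally independent and identically distributed given $\xi_0$. The input cancels in the sum $Z=U+V$:
$$
\dot Z=\ell-\lambda-\hat\ell+\hat\lambda .
$$

Inside expectations, a process without a time index is evaluated at time $0$. The following \emph{balance principle} is used repeatedly: if a bounded stationary process has absolutely continuous paths and a stationary integrable derivative, then the derivative has mean zero.

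\begin{lemma}\label{lem.half}
Let $x>0$ and define $h$ by $h(\xi_0)=P(U_0\ge x/2\,|\,\xi_0)$. Then
\begin{equation}\label{eq.half1}
\av{f,h}=\av{f,h^2}=\Lambda(x),
\end{equation}
and for $0\le x'<x$,
\begin{equation}\label{eq.half2}
(x-x')\,\cE(h)\le\Lambda(x')-\Lambda(x).
\end{equation}
\end{lemma}

\begin{proof}
Let $0<\eta<(x-x')/2$. Let $\chi$ be a smooth nondecreasing function on $\IR$, equal to $0$ on $(-\infty,x/2-\eta]$ and to $1$ on $[x/2,\infty)$. The convolution $\psi=\chi*\chi'$ is smooth and nondecreasing, equal to $0$ on $(-\infty,x-2\eta]$ and to $1$ on $[x,\infty)$. Put
$$
h_\eta(\xi_0)=E[\chi(U)|\xi_0]=E[\chi(V)|\xi_0],\qquad e_\eta=E[\hat\ell\,\psi(U)]=E[\ell\,\psi(V)],
$$
where the equalities are due to reversibility. As $\eta\to0$, $h_\eta\to h$ boundedly and in $L^2(\pi)$, and $e_\eta\to E[\hat\ell;U=x]$. The derivative of $U$ vanishes at almost every time at which $U=x$, and by \eqref{eq.U} it equals $-f_t^-$ there. So $E[f^-;U=x]=0$, and $e_\eta\to0$.

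\emph{Step 1.} The derivative of $\int_0^{U}\chi(z)\,dz$ is $\chi(U)f-\lambda$, so $\av{f,h_\eta}=\Lambda(x)$.

\emph{Step 2.} The derivative of $\int_0^{U}\chi(z)\chi(Z-z)\,dz$ is
$$
\chi(U)\chi(V)\dot U+R\dot Z,\qquad\text{where }R=\int_0^U\chi(z)\chi'(Z-z)\,dz .
$$
Consider the four boundary terms. If $U=0$, then $\chi(U)=R=0$. If $V=x$, then $R=0$. If $V=0$, then $R=\psi(U)$. If $U=x$, then $\chi(U)\chi(V)=\int_x^\infty\chi(z)\chi'(Z-z)\,dz$, so that $\chi(U)\chi(V)+R=\psi(Z)=1$. The derivative is therefore $\chi(U)\chi(V)f-\lambda-\psi(U)\hat\ell$. The balance principle and conditional independence give
$$
\av{f,h_\eta^2}=\Lambda(x)+e_\eta .
$$
Letting $\eta\to0$ in Steps 1 and 2 proves \eqref{eq.half1}.

\emph{Step 3.} By the Markov property, $\av{h_\eta,P_th_\eta}=E[\chi(U_0)\chi(V_t)]$ for $t\ge0$. The derivative of $\chi(U)$ is $\chi'(U)f$, so by stationarity
$$
\av{h_\eta,h_\eta-P_th_\eta}=E[(\chi(U_t)-\chi(U_0))\chi(V_t)]=\int_0^tE[\chi'(U_0)f_0\,\chi(V_s)]\,ds .
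$$
Since $V$ is continuous, it follows that $\cE(h_\eta)=E[\chi'(U)\chi(V)f]$. On the other hand, the derivative of $\int_0^U\chi'(z)\chi(Z-z)\,dz$ is
$$
\chi'(U)\chi(V)f+\dot Z\int_0^U\chi'(z)\chi'(Z-z)\,dz .
$$
The last integral vanishes if $U=0$ or $Z\ge x$, and it equals $\psi'(U)$ if $V=0$. By the balance principle,
\begin{equation}\label{eq.energy}
\cE(h_\eta)=E[\hat\ell\,\psi'(U)].
\end{equation}

\emph{Step 4.} Let $\tilde U,\tilde\ell,\tilde\lambda$ be the processes in \eqref{eq.U} for a buffer of size $x'$. Since $\psi'(Z)=0$ when $Z\ge x$, the balance principle applied to $\psi(Z)(U-\tilde U)$ gives
$$
0=E[\psi(Z)(\ell-\lambda-\tilde\ell+\tilde\lambda)]+E[\psi'(Z)(\ell-\hat\ell)(U-\tilde U)] .
$$
Because $\psi(Z)\ell=\psi(V)\ell$ and $\psi(Z)\lambda=\lambda$, the first expectation is at most $e_\eta-\Lambda(x)+\Lambda(x')$. In the second, $U-\tilde U\le0$ when $\ell>0$. When $\psi'(Z)\hat\ell>0$ we have $U=Z\ge x-2\eta$, so $U-\tilde U\ge x-x'-2\eta$. In view of \eqref{eq.energy},
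$$
(x-x'-2\eta)\,\cE(h_\eta)\le\Lambda(x')-\Lambda(x)+e_\eta .
$$
Now \eqref{eq.half2} follows from the lower semicontinuity of $\cE$.
\end{proof}

Lemma \ref{lem.half} produces a good test function from a buffer that overflows. The next lemma goes the other way.

\begin{lemma}\label{lem.lower}
If $0\le h\le1$, $x>0$ and $\zeta>0$, then $\Lambda(x)\ge e^{-\zeta x}\big(\av{f,h^2}-\cE(h)/\zeta\big)$.
\end{lemma}

\begin{proof}
Define $F$ by $F(\xi_0)=E[e^{\zeta U_0}|\xi_0]$, and let $k=h^2/F$. Then $1\le F\le e^{\zeta x}$ and $0\le k\le1$. For any two states $y,z$, the inequality between arithmetic and geometric means gives
$$
(F(y)-F(z))(k(y)-k(z))\le(h(y)-h(z))^2 .
$$
Take $(y,z)=(\xi_t,\xi_0)$ and use the symmetry of $P_t$ to get $\av{F-P_tF,k}\le t\,\cE(h)$. By the Markov property and stationarity,
$$
\av{F-P_tF,k}=E[(e^{\zeta U_t}-e^{\zeta U_0})k(\xi_t)]=\zeta\int_0^tE[e^{\zeta U_0}(f_0+\ell_0-\lambda_0)k(\xi_s)]\,ds .
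$$
Divide by $t$ and let $t\downarrow0$. Since $k(\xi_s)\to k(\xi_0)$ in probability,
$$
\cE(h)\ge\zeta E[e^{\zeta U}(f+\ell-\lambda)k(\xi_0)]\ge\zeta\av{f,h^2}-\zeta e^{\zeta x}\Lambda(x),
$$
which is the assertion.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop.main}]
\emph{(Proof of (a))} By Lemma \ref{lem.half}, $\Lambda$ is nonincreasing, and whenever $\Lambda(z)>0$,
\begin{equation}\label{eq.ode}
\Lambda(z')-\Lambda(z)\ge(z-z')\,\Lambda(z)\,\theta(\Lambda(z)),\qquad0\le z'<z .
\end{equation}
Let $G(w)=\int_w^\infty dv/(v\theta(v))$. For the upper bound it suffices to show that $x\le G(\epsilon)$ whenever $x>0$ and $\Lambda(x)>\epsilon$. If $\theta(\Lambda(x))=0$ then $G(\epsilon)=\infty$. Otherwise $G$ is finite on $[\Lambda(x),\infty)$, with $G'(w)=-1/(w\theta(w))$ outside a countable set, and by \eqref{eq.ode} $\Lambda$ is strictly decreasing on $[0,x]$. So the nondecreasing function $G\circ\Lambda$ has derivative at least $1$ almost everywhere on $(0,x)$, again by \eqref{eq.ode}. Therefore $x\le G(\Lambda(x))\le G(\epsilon)$.

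For the lower bound let $0<s<1$ and $\theta(v)<\theta'<\infty$. There is $h$ with $0\le h\le1$, $\av{f,h^2}\ge v$ and $\cE(h)\le\theta'\av{f,h^2}$. Apply Lemma \ref{lem.lower} with $\zeta=\theta'/s$ and let $\theta'\downarrow\theta(v)$, to obtain
\begin{equation}\label{eq.lower}
\Lambda(x)\ge(1-s)\,v\,e^{-x\theta(v)/s}.
\end{equation}
The choice $s=1/2$ completes the proof of (a).

\emph{(Proof of (b))} Write $y=1/\theta$, a nonincreasing function. Taking $v=2e^p\epsilon$ in \eqref{eq.pointwise} gives $B(\epsilon)\ge\frac p2y(2e^p\epsilon)$. So $\|B\|_p\ge\frac{p}{2e}2^{-1/p}\|y\|_p$ for all $p>0$. Also $B(\epsilon)\le\int_1^\infty y(t\epsilon)\,dt/t$. For $p\ge1$, Minkowski's inequality yields
$$
\|B\|_p\le\|y\|_p\int_1^\infty t^{-1-1/p}\,dt=p\|y\|_p .
$$
For $p<1$ use $B(\epsilon)\le\sum_{j\ge0}y(e^j\epsilon)$, which gives $\|B\|_p^p\le\frac{e}{e-1}\|y\|_p^p$.

\emph{(Proof of (c))} For $\epsilon<\av{f^+}$, part (a) gives $B(\epsilon)\le y(\epsilon)\ln(\av{f^+}/\epsilon)$, and $y(\epsilon)\le y(0+)$. Together with \eqref{eq.lower}, for $s$ near $1$ and $v$ near $0$, this proves the first assertion.

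The second is equivalent to the statement that $B(\epsilon)\asymp\epsilon^{-1/\alpha}$ if and only if $y(v)\asymp v^{-1/\alpha}$. The ``if'' part follows from $\frac12y(2e\epsilon)\le B(\epsilon)\le\int_\epsilon^\infty y(v)\,dv/v$. Conversely, suppose $B(\epsilon)\asymp\epsilon^{-1/\alpha}$. The first of these inequalities gives $y(v)\le Cv^{-1/\alpha}$. The second then gives $B(\epsilon)\le y(\epsilon)\ln K+C\alpha(K\epsilon)^{-1/\alpha}$ for every $K>1$, and a large fixed $K$ yields the matching lower bound on $y$.

Finally, for small $\epsilon$, part (a) gives
$$
\tfrac14\,y(2\sqrt\epsilon)\ln(1/\epsilon)\le B(\epsilon)\le y(\epsilon)\ln(\av{f^+}/\epsilon).
$$
So $B(\epsilon)\asymp(\ln(1/\epsilon))^{1/\beta}$ if and only if $y(v)\asymp(\ln(1/v))^{1/\beta-1}$, which is the third assertion.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop.max} and Corollary \ref{cor.KW}]
\emph{(Proof of (a))} Consider a buffer of size $a$ with net input rate $f+\delta$. During any interval $[s,s']$ with $Y_{s'}-Y_s\ge a$, it loses at least $\delta(s'-s)$. Fix $T,R>0$, and let $A$ be the compact set of $s\in[0,T]$ such that $Y_{s'}-Y_s\ge a$ for some $s'\in[s,s+R]$. Take the first point $s$ of $A$ and a corresponding $s'$, then the first point of $A$ in $[s',T]$, and so on. By uniform continuity of $Y$ this covers $A$ by finitely many nonoverlapping intervals of the above kind, all within $[0,T+R]$. So $\delta$ times the Lebesgue measure of $A$ is at most the overflow during $[0,T+R]$. Taking expectations,
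$$
\delta\,T\,P\Big\{\max_{0\le s\le R}Y_s\ge a\Big\}\le(T+R)\Lambda_{f+\delta}(a).
$$
Let $T\to\infty$ and then $R\to\infty$. The moment bound follows by integrating against $pa^{p-1}\,da$ and using \eqref{eq.norms}.

\emph{(Proof of (b))} It can be assumed that $Y^*<\infty$ a.s., since otherwise the moment bound is trivial. Let $Q_t=\sup_{s\le t}(Y_t-Y_s)$ be the content of an infinite buffer. By reversibility $Q_0$ is distributed as $Y^*$. Also $\dot Q=f$ almost everywhere on $\{Q>0\}$, so $f=0$ a.s.\ on $\{Q=a\}$. Apply the balance principle to $(Q-a)^+\wedge n$ and let $n\to\infty$, to get $E[f;Q>a]=0$. The content $U$ of the buffer of size $a$ satisfies $U\le Q$, so
$$
\Lambda(a)\le E[f^+;Q\ge a]=E[f^+;Q>a]=E[f^-;Q>a]\le c\,P\{Y^*>a\}.
$$
The moment bound follows as in (a).

\emph{(Proof of (c))} If $Y_t>0$, the maximum of $Y_s+\delta s$ over $s\geq 0$ exceeds $\delta t$. So the upper bound follows from (a) applied to $f+\delta$. For the lower bound put
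$$
\bar f_s=\frac{Y_s-Y_{s-t}}{t},\qquad D_s=\frac1t\int_{s-t}^s(Y_s-Y_u)\,du .
$$
Then $|D|\le ct/2$ and $\dot D=f-\bar f$. With $U$ the content of a buffer of size $2ct$, the derivative of $(U-D-ct)^+$ is $\bar f1_{\{U-D>ct\}}-\lambda$. Hence $\Lambda(2ct)\le E[\bar f^{\,+}]\le c\,P\{Y_t>0\}$.

For the corollary, note that $W_c<\infty$ a.s.\ by the ergodic theorem. Integrate the tail bounds in (a), (b) and (c), and use Proposition \ref{prop.main}(b).
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop.var}]
Let $\rho$ be the spectral measure of $f$, so that $\av{f,P_tf}=\int e^{-ts}\rho(ds)$. Then $\sigma^2=2\int s^{-1}\rho(ds)$, and the Cauchy--Schwarz inequality gives $\av{f,h}^2\le\frac{\sigma^2}{2}\cE(h)$, as in \cite{KV}. By Lemma \ref{lem.half}, $-\Lambda'\ge2\Lambda^2/\sigma^2$ almost everywhere. Since $1/\Lambda$ is nondecreasing,
$$
\frac1{\Lambda(a)}\ge\frac1{\Lambda(0)}+\frac{2a}{\sigma^2}.
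$$
This is \eqref{eq.var}, because $2\Lambda(0)=\av{|f|}$. The case of equality is Example 1. In particular $\Lambda(a)\le\sigma^2/2a$, and the last assertion follows from Proposition \ref{prop.max}(a) applied to $f-\mu$ with $\delta=\mu$.
\end{proof}

\section{Discrete time processes}\label{sec.discrete}

\begin{cond}\label{cond.discrete}
$(X_k:k\in\IZ)$ is a stationary reversible Markov chain with marginal distribution $\pi$, $f\in L^1(\pi)$, and $S_n=\sum_{0\le k<n}f(X_k)$.
\end{cond}

Let $S^*=\sup\{S_n:n\ge0\}$, and define $\theta_f$ by \eqref{eq.profile} with $\cE(h)=\frac12E[(h(X_1)-h(X_0))^2]$.

\begin{proposition}
Suppose Condition \ref{cond.discrete} holds, $p\ge1$ and $\delta>0$.\\
(a) $\|S^*\|_p\le p\,\delta^{-1/p}\|1/\theta_{f+\delta}\|_p$.\\
(b) If $|f|\le c$ and $\delta\le c$, then $\|S^*\|_p\ge\frac{p}{4e}(2c)^{-1/p}\|1/\theta_{f-\delta}\|_p-4pc^2/\delta$.
\end{proposition}

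\begin{proof}
Let $\xi$ make the transitions of $X$ at the points of an independent Poisson process of rate one. It is stationary and reversible, and its Dirichlet form is $\cE$. The maximum associated with $\xi$ and a function $g$ is
$$
Y_g^*=\sup_{n\ge0}\sum_{0\le k<n}g(X_k)\tau_k,
$$
where the $\tau_k$ are independent mean one exponential variables, independent of $X$.

\emph{(Proof of (a))} Since $S^*\le E[Y_f^*|X]$, this follows from Jensen's inequality and Proposition \ref{prop.max}(a).

\emph{(Proof of (b))} Let $M_n=\sum_{0\le k<n}(f(X_k)-\delta)(\tau_k-1)-\delta n$ and $M^*=\sup_nM_n$. Then $Y^*_{f-\delta}\le S^*+M^*$. For $|s|\le\frac12$,
$$
E[e^{s(\tau_k-1)}]=\frac{e^{-s}}{1-s}\le e^{s^2},
$$
so $\exp(\delta M_n/4c^2)$ is a supermartingale. Thus $P\{M^*>a\}\le e^{-a\delta/4c^2}$ and $\|M^*\|_p\le4pc^2/\delta$. Now apply Proposition \ref{prop.max}(b) to $f-\delta\ge-2c$.
\end{proof}

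\section{Discussion}\label{sec.discussion}

Lemma \ref{lem.half} has an intuitive explanation. A buffer of size $x$ overflows when $Y$ crosses a band of width $x$ from bottom to top. Cut such a crossing where it passes the middle of the band. Given the state of $\xi$ there, the two halves are independent, and by reversibility they are equally likely. This produces the square $h^2$, and it is the square that allows a Rayleigh quotient to control a first passage problem. The resulting inequality $-\Lambda'/\Lambda\ge\theta(\Lambda)$ says that at each scale the overflow rate decays at least at the exponent available at that scale.

Since the profile is monotone in the Dirichlet form, Proposition \ref{prop.main} contains a comparison principle. Suppose two reversible processes have the same $\pi$ and $f$, and $\cE_2\ge\kappa\cE_1$ for some $\kappa>0$. Then $\|B_2\|_p\le(4e/\kappa)\|B_1\|_p$ for all $p\ge1$. In particular, changing the transition rates by bounded factors, while keeping reversibility with respect to $\pi$, does not change the threshold service rate for a finite $p$th moment of the workload. No coupling or ordering of the states is needed. Example 4 shows that the comparison can fail at an individual $\epsilon$.

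The lower bounds need reversibility. Let $\xi$ rotate at unit speed on a circle, and let $f$ be continuous, with negative mean and some positive values. The limit in \eqref{eq.form} is zero for smooth $h$, so $\theta(v)=0$ for small $v$. Yet $Y^*$ is bounded.

The exceptional service rate in Corollary \ref{cor.KW} can occur, because the profile does not record the time spent where $f=0$. Consider the birth-death chain on $\IZ_+$ with weights $m_0=1$, $m_j=4^{-j}$ for odd $j$, and $m_j=j^{-2}$ for even $j\ge2$. Let its rate from $j\ge1$ to $j-1$ be $4^{-j}/m_j$, and its rate from $j$ to $j+1$ be $4^{-j-1}/m_j$, so that $\pi$ is proportional to $m$. Let $f$ be $-1$ at $0$, $1$ at odd states, and $0$ elsewhere. Then \eqref{eq.center}, centered at $h(0)$, and the comparison of forms in Example 4 show that $\theta(0+)>0$. But $E[Y^*|\xi_0=j]\ge2j/5$ for even $j$, so $E[Y^*]=\infty$.

Two questions are left open. One is whether $\Lambda$ is always log-convex under Condition \ref{cond.rev}, as it is in Example 1. The other is whether the upper bound in \eqref{eq.pointwise} holds up to constants for nonreversible processes, with $\cE$ the symmetric part of the form.

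\section{Related inequalities}\label{sec.related}

\subsection{Bounds from drift and variance}

The bound of Hajek \cite{Hajek} has a discrete time forerunner in the inequality of Dubins and Savage \cite{DS}. Hajek contrasts it with the bound $\sigma^2/(2\mu a)$ for stationary independent increments, which follows from Kingman's moment bound \cite{Kingman}. Proposition \ref{prop.var} gives that tail bound, with the same constant, for reversible input, where $\sigma^2$ is the variance in the central limit theorem of Kipnis and Varadhan \cite{KV}. A bound in terms of $\sigma^2$ is empty when $\sigma^2=\infty$, and it does not distinguish among faster rates of decay. Proposition \ref{prop.main} covers both situations and is two-sided.

\subsection{Moments and tails of the workload}

Kiefer and Wolfowitz \cite{KW} showed that the maximum of a random walk with negative mean has a finite $p$th moment exactly when the positive part of a step has a finite moment of order $p+1$. For general stationary input, Daley and Rolski \cite{DR} gave some conditions that are necessary and others, based on mixing, that are sufficient. Corollary \ref{cor.KW} gives a single test for fluid queues with reversible Markov input.

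For finitely many states the workload can be computed by spectral expansion \cite{AMS,SE}, and $\theta(0+)$ is the dominant exponent on which the theory of effective bandwidths \cite{EM} is based. It is known that this exponent alone can give a poor estimate of the overflow probability \cite{CLW}. Nonasymptotic bounds are available in terms of eigenfunctions \cite{CP} or solutions of the Poisson equation \cite{GHH}. Logarithmic asymptotics are known when the input satisfies suitable large deviations hypotheses \cite{GW,DO}. The bounds \eqref{eq.pointwise} and \eqref{eq.norms} need none of these, and their constants are the same for all reversible processes.

\subsection{Dirichlet form bounds and the spectral profile}

The Dirichlet form is the rate function of Donsker and Varadhan \cite{DV} in the reversible case, and the pointwise inequality in Lemma \ref{lem.lower} is the standard one behind that identification. Wu \cite{Wu} proved a nonasymptotic exponential upper bound for time averages in terms of $\cE$. Cattiaux and Guillin \cite{CG} derived upper bounds, including subexponential ones, from functional inequalities. For bounded $f$, Proposition \ref{prop.max}(c) gives bounds in both directions, which remain informative when the exponential rate is zero.

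The idea of localizing a Rayleigh quotient by size, and integrating its reciprocal against $dv/v$, is taken from the Faber--Krahn method of Grigor'yan \cite{Grigoryan} for heat kernels and the spectral profile of Goel, Montenegro and Tetali \cite{GMT} for mixing times. Kozma \cite{Kozma} showed that the spectral profile is precise up to an iterated logarithm and no better, and Example 4 is the analogue here. In that theory the differential inequality comes from differentiating the $L^2$ norm along the semigroup. Here the independent variable is the size of the buffer, and Lemma \ref{lem.half} supplies the corresponding step. The formula $\Lambda=\av{f,h^2}$ resembles the expression for a reactive flux through forward and backward committor functions in transition path theory \cite{EV}.

\end{document}
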